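# High-dimensional Linear Discriminant Analysis under Unknown Self-Masking: Optimality, Algorithms, and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies sparse linear discriminant analysis when the training data are missing not at random. Each feature is recorded with a probability that is an arbitrary unknown function of its own value. The class means, the variances and even the Bayes error then fail to be identifiable. Nevertheless, the minimax excess misclassification risk is shown to be of order $s\log p/n$, as it is for complete data. This holds for any unknown well-conditioned covariance matrix, throughout the range $s\log p=o(n)$.

The unknown mechanism appears instead to carry a computational cost. A polynomial-time linear rule is constructed with excess risk $s^{3/2}/n$ up to logarithmic factors, and a low-degree lower bound for linear rules matches this rate.

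## 1 Introduction

A basic problem in classification is to decide whether a vector $Z$ was drawn from $N_p(\mu_1,\Sigma)$ or from $N_p(\mu_2,\Sigma)$, the two being equally likely. Write
$$\delta=\mu_2-\mu_1,\qquad \mu=(\mu_1+\mu_2)/2,\qquad \beta=\Sigma^{-1}\delta,\qquad \Delta^2=\beta^\top\delta .$$
Fisher's rule chooses class 2 when $\beta^\top(Z-\mu)\ge0$, and it has the smallest possible error, $\Phi(-\Delta/2)$. A rule $\hat C$ trained on $n$ observations from each class is judged by its excess risk $\mathcal E(\hat C)$, the amount by which its error exceeds this value.

Cai and Liu (2011) and Mai et al. (2012) showed that sparsity of $\beta$ makes classification possible when $p\gg n$. Cai and Zhang (2019) found the optimal rate, which is $s\log p/n$ over
$$\mathcal G(s)=\{(\mu_1,\mu_2,\Sigma):\ \|\beta\|_0\le s,\ M^{-1}I\preceq\Sigma\preceq MI,\ 1\le\Delta\le3\}.$$
They also showed that linear programming remains optimal when training entries are missing completely at random (MCR).

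In genomic and proteomic studies, however, a measurement is often lost because of its size, for example near a detection limit. The available-case means and covariances are then biased. Deleting incomplete records does not help, since the chance of seeing even the $s$ relevant features together can be exponentially small in $s$. We consider the following model, in which $S_j$ indicates that $X_j$ is recorded.

**Assumption 1** (Unknown self-masking). Given a training vector $X$ and its label, the indicators $S_1,\dots,S_p$ are independent, with $\mathbb P(S_j=1\mid X,\text{label})=\pi_j(X_j)$. The measurable functions $\pi_j:\mathbb R\to[0,1]$ are unknown, and $\mathbb E\pi_j(X_j)\ge\rho$ in each class.

The $\pi_j$ need not be smooth, monotone or positive, and no feature has to be fully observed. As in Cai and Zhang (2019), the new point $Z$ is complete. Let $\mathcal P(s)$ be the set of parameters $\vartheta$ that consist of a member of $\mathcal G(s)$ and a mechanism satisfying Assumption 1. The constants $M>1$ and $\rho\in(0,1)$ are fixed.

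Earlier work on such mechanisms follows several lines.

- Tang et al. (2003), Mohan et al. (2018) and Sportisse et al. (2020) recover the law of a self-masked variable through other variables correlated with it. No such correlation is guaranteed here.
- Bhattacharyya et al. (2025) learn a self-censored Gaussian from about $p^2$ samples when the censoring sets are known.
- Zhao et al. (2018) select variables under nonignorable missingness from the complete records. Reyero Lobo et al. (2024) fit a separate discriminant rule to each nonignorable pattern.
- Caramanis et al. (2026) show that unrestricted nonignorable masking of a small fraction of the records makes accurate Gaussian mean estimation require exponentially many samples.

None of this work shows that $s\log p$ observations suffice under Assumption 1. The results of Section 3 give the following answer.

**Theorem 1.** *Suppose that $s\to\infty$, $s\log p=o(n)$, $\log n=O(\log p)$ and $\log p=O(\log(p/s))$.*

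1. *The minimax excess risk satisfies*
$$\inf_{\hat C}\sup_{\vartheta\in\mathcal P(s)}\mathbb E\,\mathcal E(\hat C)\asymp\frac{s\log p}{n}.$$
2. *A linear rule computable in polynomial time has maximal expected excess risk $O(s^{3/2}\log^8p/n)$.*
3. *Let $p\ge s^2$. Any linear rule with maximal expected excess risk $o(\min\{1,s^{3/2}/n\}/\log^3p)$ yields a consistent test for a problem on which all polynomials of degree $\log^2p$ are asymptotically uninformative.*

Thus the Bayes error can be approached at the complete-data rate, although its value cannot be estimated (Example 1). Consistent classification is possible once $n\gg s\log p$. Parts 2 and 3 place the threshold for efficient linear rules at $n\approx s^{3/2}$. No such gap occurs when entries are missing completely at random at a constant rate.

Part 3 is low-degree evidence in the sense of Hopkins (2018) and Kunisky et al. (2022), and is not an unconditional complexity statement. The rule in part 1 is obtained nonconstructively. Both rules use $s$, $M$ and $\rho$.

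Section 2 describes the estimable quantities and the classification rules. Section 3 states the upper and lower bounds, and Section 4 contains the proofs.

## 2 Methodology

### 2.1 Notation and definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\|_{2,s}$ for the Euclidean norm of the $s$ largest entries of $x$ in magnitude. The vector $x_J$ is $x$ with its entries outside $J$ set to zero. The $j$th column of a matrix $K$ is $K_j$. Put
$$\lambda=\sqrt{\log p/n},\qquad \epsilon=\sqrt s\,\lambda .$$
We assume that $\log n\lesssim\log p$. We also assume that $\epsilon$ is below a small constant, since the upper bounds are trivial otherwise. Constants depend only on $M$, $\rho$ and the bound on $\log n/\log p$.

"With high probability" means with probability $1-O(p^{-C})$, for $C$ as large as needed. The exceptional events contribute $O(1/n)$ to bounded losses. Each stage of a procedure uses fresh observations and is analyzed conditionally on the success of earlier stages.

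**Example 1.** Code the classes by $y=\pm1$, and let $\varphi_d$ be the $N(0,d)$ density. Fix a small $\alpha>0$ and an integer $m\le s$. For $d\in[1-\alpha,1+\alpha]$, let a feature have law $N(yd/\sqrt m,d)$ and mechanism
$$\pi^d(x)=\sqrt{\tfrac{1-\alpha}{1+\alpha}}\;e^{(d-1-\alpha)/(2m)}\,\frac{\varphi_{1-\alpha}(x)}{\varphi_d(x)}\le1 .$$
The recorded values have a subdensity proportional to $\varphi_{1-\alpha}(x)e^{yx/\sqrt m}$, with mass $e^{-\alpha/m}\sqrt{(1-\alpha)/(1+\alpha)}\ge\rho$. Neither depends on $d$. With $m$ independent features of this kind, $\Delta^2=4d$. Hence the class means, the variances and the Bayes error are not identifiable.

**Remark 1.** It is essential that the two classes share the mechanism. Otherwise a feature with class means $\pm\alpha$ could be masked to have subdensity $\min\{\varphi_1(x-\alpha),\varphi_1(x+\alpha)\}$ in both classes, and the sign of its coefficient would be lost.

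### 2.2 Estimable quantities

Let $D=\mathrm{diag}(d_1,\dots,d_p)$ be the diagonal of $\Sigma$. Define
$$a=D^{-1}\delta,\qquad K=D^{-1}(\Sigma-D)D^{-1},\qquad\text{so that}\qquad \beta=a-KD\beta. \tag{1}$$
The matrix $K$ is symmetric with zero diagonal, and $\|a\|,\|K\|\lesssim1$. For a set $J$ and a vector $z$, let $L(J,z)$ be the matrix with columns
$$L_j=d_j\,(a-Kz)_j\,K_j,\qquad j\in J. \tag{2}$$
If $z=D\beta$ and $J$ contains the support of $\beta$, these columns sum to the term $KD\beta$ in (1). We will see that $a$, $K$ and $L$ can be estimated, even though $D$ cannot.

**Local parameters.** Subtract from each feature the median of its recorded values in a subsample. With high probability all means are then bounded. Fix a bounded interval $W$ that contains the means and has probability at least $1-\rho/2$ under every marginal. Treat values outside $W$ as missing.

Let $\xi_v$ be the unit point mass at $X_v$ if $X_v$ is recorded, and the zero measure otherwise. For $|B|\le3$, define in each class the moments and cumulants
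$$P_B=\mathbb E\bigotimes_{v\in B}\xi_v,\qquad Q_v=P_v,\qquad Q_B=\mathbb E\bigotimes_{v\in B}(\xi_v-P_v)\quad(|B|=2,3).$$
Each family is a polynomial function of the other. Signed measures carry the norm $\sup_x|Q((-\infty,x])|$.

Let $N^B=\Sigma_{BB}^{-1}-D_B^{-1}$. The factors $\pi_v$ cancel in the following ratios, where $g$ denotes the class:
$$\frac{dP_B^{(g)}}{d\bigotimes_{v\in B}P^{(g)}_v}\propto e^{x^\top N^B\mu_{g,B}-x^\top N^Bx/2},\qquad \frac{dP_v^{(2)}}{dP_v^{(1)}}=e^{a_v(x-\mu_v)}. \tag{3}$$
Here $\mu_v$ is the $v$th coordinate of the midpoint $\mu$.

For $|A|\le3$, the *local parameters* of $A$ are $N^B$, $N^B\mu_{g,B}$, $a_v$ and $a_v\mu_v$, for $B\subseteq A$ and $v\in A$. Write $Q$ for the collection of the $Q_B$, $B\subseteq A$, from both classes. Call $v$ *decoupled* at $Q$ if $Q_B=0$ whenever $v\in B$ and $|B|\ge2$.

**Lemma 1.** *The local parameters extend to functions of $Q$ on a neighborhood of constant radius around the model values of $Q$. Their derivatives of each fixed order are bounded. If $v$ is decoupled, then $N^B$ and $N^B\mu_{g,B}$ equal those of $B\setminus\{v\}$, padded with zeros.*

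A *connected functional* on $A$ is a smooth function $\Psi$ of the local parameters, with bounded derivatives, that vanishes whenever some $v\in A$ is decoupled. No vanishing is required when $|A|=1$.

**Estimating a connected functional.** Compute empirical cumulants from a subsample. By the Vapnik–Chervonenkis inequality, all their errors are at most $C_0\lambda$ with high probability. Set to zero those of order two or three whose norm is at most $2C_0\lambda$, and call the result $Q^\circ$. Then $H=Q^\circ-Q$ satisfies
$$\|H_B\|\lesssim\lambda,\qquad\text{and}\qquad \|H_B\|\le\|Q_B\|\ \text{ if }|B|\ge2. \tag{4}$$

Three observations per class give the usual unbiased cumulant estimators:
$$\hat Q_v=\bar\xi_v,\qquad \hat Q_B=c_{|B|}\sum_{l=1}^3\bigotimes_{v\in B}(\xi_v^l-\bar\xi_v),\qquad c_2=\tfrac12,\quad c_3=\tfrac32 .$$
A *block* of nine observations per class gives independent copies $\hat Q^1,\hat Q^2,\hat Q^3$. In the spirit of higher-order influence functions (Robins et al., 2008), set
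$$\hat\Psi=\sum_{m=0}^3\frac1{m!}\,\Psi^{(m)}(Q^\circ)\,[\hat Q^1-Q^\circ,\dots,\hat Q^m-Q^\circ]. \tag{5}$$

**Lemma 2.** *Assume (4).*

1. *The bias of $\hat\Psi$ is $O(\lambda^3)$. If $|A|\ge2$, it is $O(\lambda^3\sum_{w\in A}|K_{vw}|)$ for every $v\in A$.*
2. *For any family of connected functionals that uses each set $A$ a bounded number of times, the vector of statistics (5) has covariance matrix $\preceq CI$.*

**The statistics $\hat K$ and $\hat L$.** Suppose that pilot variances $D^\circ$ are given, and let $\Lambda_A=\det(I+D_A^\circ N^A)$. With $N=N^{\{i,j\}}$, define
$$\Psi^0_{ij}=-\frac{N_{ij}}{\Lambda_{ij}},\qquad \Psi^1_{ij}=a_i-\frac{a_i+(N\delta)_i}{\Lambda_{ij}},\qquad \Psi^2_{ij}=\frac{N_{ii}}{\Lambda_{ij}},\qquad \Psi^3_{ijk}=\frac{N^{\{i,j,k\}}_{ik}}{\Lambda_{ijk}}+\Psi^0_{ik}.$$
Here $1/x$ is replaced by a fixed smooth function that agrees with it for $x\ge1/2$. All four functionals are connected, by Lemma 1. Let $\hat a_v$ be the statistic (5) for $a_v$. Put $\hat K_{jj}=\hat L_{jj}=0$ and, for $i\ne j$,
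$$\hat K_{ij}=\hat\Psi^0_{ij},\qquad \hat L_{ij}=\hat\Psi^1_{ij}-z_i\hat\Psi^2_{ij}-\sum_{k\ne i,j}z_k\hat\Psi^3_{ijk}.$$

**Lemma 3.** *Pilot variances $d_v^\circ\in[M^{-1},M]$ can be computed in polynomial time so that the following holds with high probability. For all $J,z$ with $|J|,\|z\|_0\lesssim s$ and $\|z\|\lesssim1$, each of $\hat a$, $\hat K$, $\hat L$, viewed as a vector, has covariance $\preceq CI$. Moreover,*
$$\|\mathbb E\hat a-a\|_\infty+\max_j\|\mathbb E\hat K_j-K_j\|+\|\mathbb E\hat L-L(J,z)\|_F\lesssim\lambda .$$

### 2.3 The classification rules

**Step 1 (Pilot quantities).** Center the data, and compute $Q^\circ$ and $D^\circ$.

**Step 2 (Estimation of $\beta$).** Compute an estimator $\tilde\beta$ in one of two ways.

- (a) Take a minimax estimator over $\mathcal P(s)$ for squared Euclidean loss.
- (b) Run iterative hard thresholding on equation (1), estimating the term $KDb$ at each iterate $b$ from $\hat K$ and $\hat L$. Section 4.4 specifies the algorithm.

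**Step 3 (Construction of the classifier).** Let $J$ index the $s$ largest entries of $|\tilde\beta|$. Obtain estimates $\check a$ of $a_J$ and $\check K$ of $K_{JJ}$ with error $O(\epsilon)$. Let $z$ minimize $\|\check a-\check Kz-\tilde\beta_J\|$ over vectors supported on $J$ with $\|z\|\le6M^{3/2}$. Compute the pilot centers $\mu_k^\circ$, $k\in J$, described in Section 4.5. With $N=N^{\{j,k\}}$, put
$$\Psi_j(x)=a_jx_j-a_j\mu_j,\qquad \Psi_{jk}(x)=\frac{N_{kj}x_j+N_{kk}\mu_k^\circ-(N\mu)_k}{\Lambda_{jk}}.$$
Let $\hat f(x)$ be the average, over fresh blocks, of the affine function
$$\sum_{j\in J}\hat\Psi_j(x)+\sum_{j\ne k\in J}z_k\hat\Psi_{jk}(x).$$
The rule $\hat C$ chooses class 2 when $\hat f(Z)\ge0$.

**Remark 2.** Summing the $s$ columns of $\hat L$ would give squared error of order $s^2/n$ on $s$ rows. Both versions of Step 2 do better because each column of $L$ is a scalar multiple of a column of $K$. Step 3 is needed because $\mu$ is not identifiable, so $\tilde\beta$ cannot simply be inserted into Fisher's rule.

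## 3 Theoretical properties

### 3.1 Estimation of the discriminant direction

**Theorem 2.** *The estimator of Step 2(a) exists and satisfies*
$$\sup_{\mathcal P(s)}\mathbb E\|\tilde\beta-\beta\|^2\lesssim s\log p/n .$$

The proof bounds the Bayes risk of an arbitrary prior. At a typical sample size, any fixed function of $\vartheta$ has small posterior covariance with $K$ and $L$. This is a form of the pinning and correlation-rounding arguments of Montanari (2008), Raghavendra and Tan (2012) and Eldan (2020). The product structure in (2) then converts small covariances into a small error in (1).

**Theorem 3.** *The estimator of Step 2(b) is computable in polynomial time and satisfies*
$$\sup_{\mathcal P(s)}\mathbb E\|\tilde\beta-\beta\|^2\lesssim s^{3/2}\log^8p/n .$$

### 3.2 Excess misclassification risk

**Theorem 4.** *Steps 1 and 3 take polynomial time. For any $\tilde\beta$ independent of the data used in Step 3, uniformly over $\mathcal P(s)$,*
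$$\mathbb E\,\mathcal E(\hat C)\lesssim\mathbb E\|\tilde\beta-\beta\|^2+s\log p/n .$$

### 3.3 Minimax and computational lower bounds

Complete data correspond to $\pi_j\equiv1$. For that case, under the conditions of Theorem 1, Cai and Zhang (2019, Theorem 7 of the arXiv version) show the following. Every rule has excess risk at least $cs\log p/n$, with probability at least $1/2$, at some point of $\mathcal G(s)$. Together with Theorems 2–4, this proves parts 1 and 2 of Theorem 1.

**Theorem 5.** *Let $s\to\infty$ and $p\ge s^2$. Suppose that $\kappa>0$ and the integer $\ell\ge1$ satisfy $\kappa^2\ell^{3/2}(1+n/s^{3/2})\to0$. There are a point of $\mathcal P(s)$ and a prior on $\mathcal P(s)$, with training data laws $\mathbb P_0$ and $\mathbb P_1$, such that the following hold.*

1. *Uniformly over polynomials $f$ of degree at most $\ell$ in the variables $S_j$ and $S_jX_j$ of all training observations,*
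$$|\mathbb E_1f-\mathbb E_0f|=o\big(\sqrt{\mathrm{Var}_0f}\big).$$
2. *If a linear rule has maximal expected excess risk $o(\kappa^2)$, then thresholding an explicit function of its slope tests $\mathbb P_0$ against $\mathbb P_1$ with vanishing errors.*

Part 3 of Theorem 1 follows by taking $\ell=\lceil\log^2p\rceil$, and $\kappa^2$ equal to the geometric mean of the rule's maximal risk and $\min\{1,s^{3/2}/n\}/\log^3p$.

## 4 Proofs

### 4.1 Auxiliary results

**(F1) Medians.** The median of $m$ independent estimators, each with root mean squared error at most $e$, is within $2e$ of the target with probability at least $1-\exp(-m/8)$.

**(F2) Inner products.** Let $\hat x,\hat y\in\mathbb R^q$ be independent, with $\mathbb E\langle u,\hat x-x\rangle^2\le e^2$ for all unit $u$, and likewise for $\hat y$. Then $\langle\hat x,\hat y\rangle$ estimates $\langle x,y\rangle$ with root mean squared error at most $e\|x\|+e\|y\|+\sqrt q\,e^2$.

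**(F3) Ratios.** Let $\theta$ lie in a known bounded interval, and let $\hat g,\hat h$ estimate $g\ge0$ and $g\theta$. A minimizer $\hat\theta$ of $|\hat h-\theta'\hat g|$ over that interval satisfies $g|\hat\theta-\theta|\lesssim|\hat g-g|+|\hat h-g\theta|$.

These three facts are elementary. The fourth is due to Minsker (2018).

**(F4) Matrix means.** Let $Y_1,\dots,Y_m$ be i.i.d. $q_1\times q_2$ matrices with $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le\sigma^2$. For a given $u>0$, a spectrally truncated average $\check Y$ satisfies $\|\check Y-\mathbb EY\|\le\sigma\sqrt{2u/m}$ with probability at least $1-2(q_1+q_2)e^{-u}$.

Consider a $q\times O(s)$ submatrix of $K$, possibly with prescribed entries set to zero. By Lemma 3, (F4) applies to the corresponding part of $\hat K$ with $\sigma^2\lesssim q+s$. Hence $m$ blocks estimate the submatrix, with high probability, to spectral error $O(\sqrt{(q+s)\log p/m}+\epsilon)$.

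### 4.2 Proofs of Lemmas 1–3

#### 4.2.1 Proof of Lemma 1

Let $h$ list the monomials of degree at most two in $x_B$. The coefficient vector $\eta$ of the first log-ratio in (3) is a stationary point of
$$\int e^{\eta^\top h}\,d\bigotimes_{v\in B}P_v-\eta^\top\!\int h\,dP_B. \tag{6}$$
We read $N^B$ from class 1. For the second ratio in (3), use $h=(1,x)$ and the measures $P_v^{(1)},P_v^{(2)}$.

Fix a ball that contains all model values of $\eta$ with margin one. At a model point, the measure $\bigotimes P_v$ has bounded density and mass at least $(\rho/2)^3$ on a fixed box. A quadratic with unit coefficient vector is near zero only on a set of uniformly small volume. Hence the Hessian of (6) is $\succeq cI$ on the ball.

Integration by parts gives $|\int f\,dQ|\lesssim\|f\|_{C^3}\|Q\|$, so (6) is smooth in $(\eta,Q)$ with bounded derivatives. On a neighborhood of constant radius it therefore remains strongly convex, with an interior minimizer. The implicit function theorem gives the smooth extension. Evaluating the extension is a strongly convex problem in at most ten variables, so (5) is computable in polynomial time.

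If $v\in B$ is decoupled, then $P_B=P_v\otimes P_{B\setminus v}$. Every monomial factorizes, so the padded solution for $B\setminus\{v\}$, which is zero for a singleton, is stationary for $B$. Uniqueness gives the last claim. ∎

#### 4.2.2 Proof of Lemma 2

Let $\kappa_v=\sum_{w\in A}|K_{vw}|$. For $|A|=3$, let $\kappa_A=\sum_{e\ne e'}|K_eK_{e'}|$, where $e,e'$ run over the pairs in $A$. Generate each $S_v$ from $X_v$ and an independent standard normal variable. Let $\Xi_v$ collect these latent variables for feature $v$ across the block.

*Conditional means.* We claim that, for $|A|\ge2$,
$$\|\mathbb E[\hat\Psi\mid\Xi_{A\setminus v}]\|_{L^2}\lesssim\kappa_v,\qquad\text{and}\qquad \|\mathbb E[\hat\Psi\mid\Xi_v]\|_{L^2}\lesssim\kappa_A\ \text{ if }|A|=3. \tag{7}$$

We use a calculus fact. Suppose that $f(x_1,x_2,x_3)$ has bounded second derivatives and vanishes whenever two of its arguments vanish. Then $\nabla f(0)=0$. Keep the largest argument fixed and shrink the other two to zero. This gives $|f|\lesssim\sum_{e\ne e'}\|x_e\|\|x_{e'}\|$.

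Now fix the means, variances and mechanisms. Let the correlations $r=(r_e)$ on $A$ vary over the correlation matrices with least eigenvalue at least $M^{-2}$. This set is convex, and it is closed under making one feature independent of the others. Gaussian densities are smooth in $r$ in $L^1$, so $Q(r)$ is smooth. Cumulants vanish under independence, and therefore
$$\|Q_e\|\lesssim|K_e|,\qquad \|Q_A\|\lesssim\kappa_A\ \ (|A|=3). \tag{8}$$
By (4), the same bounds hold for $H$.

Regard $\mathbb E[\hat\Psi\mid\Xi_B]$ as a function of $(r,H)$, with base point $Q(r)+H$. Its first two derivatives are bounded by a polynomial in $\Xi_B$.

Suppose that $x_e=(r_e,H_e)$ vanishes for all $e\ni v$, and that $H_A=0$. Condition on either $\Xi_v$ or $\Xi_{A\setminus v}$. The three $\hat Q^l$ remain independent, and $v$ is decoupled at their conditional means. Indeed, the factors being integrated have the same mean for each of the three observations, while $\xi_w^l-\bar\xi_w$ has mean zero and sums to zero over $l$.

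The base point and these conditional means thus lie in a linear subspace on which $\Psi$ vanishes. By multilinearity, both conditional expectations of (5) are zero.

The first bound in (7) now follows from Lipschitz continuity. For the second, set $H_A=0$ at a cost of $O(\|H_A\|)$ and apply the calculus fact to the $x_e$.

*Bias.* The bias is an average of terms $\Psi^{(4)}(Q^\circ-uH)[H,H,H,H]$, $0\le u\le1$, with bounded weights. It is therefore $O(\lambda^4)$, which suffices if $|A|=1$ or $\kappa_v\ge\lambda$.

Otherwise, decouple $v$ in both the base point and the direction. This makes each term zero. By (4) and (8), it changes each term by $O(\lambda^3\kappa_v)$.

*Variance.* We use the spectral gap of the Gaussian Gibbs sampler (compare Amit, 1996). If a Gaussian vector $X$ has precision matrix $\Omega$ with spectrum in $[M^{-1},M]$, then for every square-integrable $Y=Y(X)$,
$$\mathrm{Var}\,Y\le M^2\sum_l\mathbb E\,\mathrm{Var}(Y\mid X_{-l}). \tag{9}$$
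To verify this, let $u_l=\Omega^{1/2}e_l/\sqrt{\Omega_{ll}}$. On the $m$th Wiener chaos, conditioning on $X_{-l}$ acts as $(I-u_lu_l^\top)^{\otimes m}$. Then (9) follows from
$$I-(I-u_lu_l^\top)^{\otimes m}\succeq u_lu_l^\top\otimes I,\qquad \sum_lu_lu_l^\top\succeq M^{-2}I .$$

It suffices to treat one functional per set. Let $Y_B=\sum_{A\supseteq B}w_A\hat\Psi_A$ for arbitrary coefficients $w_A$. Conditioning on $\Xi_B$ preserves the spectral bounds, and $Y_B-Y_{B\cup v}$ does not involve $\Xi_v$. So (9) gives
$$\mathbb E\,\mathrm{Var}(Y_B\mid\Xi_B)\lesssim\sum_{v\notin B}\mathbb EY_{B\cup v}^2 .$$
Iterating three times and using Cauchy–Schwarz,
$$\mathrm{Var}\,Y_\emptyset\lesssim\sum_{B\ne\emptyset}\|\mathbb E[Y_B\mid\Xi_B]\|_{L^2}^2\lesssim\|w\|^2\max_{B\ne\emptyset}\sum_{A\supseteq B}\|\mathbb E[\hat\Psi_A\mid\Xi_B]\|_{L^2}^2 .$$
The last maximum is bounded, by (7) and because the columns of $K$ have bounded norm. ∎

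#### 4.2.3 Proof of Lemma 3

*Pilot variances.* For a pair $\{v,w\}$ with correlation $r$,
$$N=\frac1{1-r^2}\begin{pmatrix}d_wK_{vw}^2&-K_{vw}\\-K_{vw}&d_vK_{vw}^2\end{pmatrix},\qquad G_{vw}:=-\det N=\frac{K_{vw}^2}{1-r^2}. \tag{10}$$
Thus $G_{vw}$ and $d_vG_{vw}=N_{ww}$ are connected functionals.

Fix $v$. Let $\omega_w=N^{\{v,w\}}_{vw}$, and let $\omega^\circ_w$ be its value at $Q^\circ$. By Lemma 1, (4) and (8), $|\omega_w^\circ-\omega_w|\lesssim\min(\lambda,|K_{vw}|)$. Hence $\|\omega^\circ-\omega\|_4^2\lesssim\lambda$.

Take the unit vector $u_w=(\omega_w^\circ)^2/\|\omega^\circ\|_4^2$, or $u=0$ if $\omega^\circ=0$, and put $g=\sum_wu_wG_{vw}$. Then
$$g\gtrsim\sum_wu_w\omega_w^2\ge\tfrac12\|\omega^\circ\|_4^2-\|\omega^\circ-\omega\|_4^2,$$
so $\|K_v\|_4^2\lesssim g+\lambda$.

By Lemma 2 and (F1), both $g$ and $gd_v$ can be estimated to within $O(\lambda)$, simultaneously for all $v$. Define $d_v^\circ$ by (F3), and put $\tau_v=d_v-d_v^\circ$. Then
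$$|\tau_v|\,\|K_v\|_4^2\lesssim\lambda. \tag{11}$$
In particular, every row of the symmetric matrix $E_{vw}=\tau_v\tau_wK_{vw}^2$ has norm $O(\lambda)$. The errors $\tau_v$ themselves need not be small.

*Exact values of the functionals.* Let $R_A$ be the correlation matrix on $A$. Since $I+D_AN^A=D_A\Sigma_{AA}^{-1}$ and $N^A(I+D_AN^A)^{-1}=-K_{AA}$,
$$\Lambda_A=\frac{\det(I+\mathrm{diag}(\tau_A)K_{AA})}{\det R_A}.$$
For a pair, the numerator is $1-E_{ij}$. For a triple it is $1-E_{ijk}$, where
$$E_{ijk}=E_{ij}+E_{jk}+E_{ik}-2U,\qquad U=\tau_i\tau_j\tau_kK_{ij}K_{jk}K_{ik}.$$
Since $U^2=E_{ij}E_{jk}E_{ik}$, we have $E_{ijk}=O(\lambda)$. In particular $\Lambda_A\ge1/2$.

Put $T=d_jK_{ij}K_{jk}$. The cofactor formula gives
$$N^{\{i,j,k\}}_{ik}=\frac{T-K_{ik}}{\det R_{ijk}},\qquad a_i+(N^{\{i,j\}}\delta)_i=\frac{a_i-K_{ij}\delta_j}{\det R_{ij}} .$$
Therefore
$$\Psi^0_{ij}=\frac{K_{ij}}{1-E_{ij}},\qquad \Psi^1_{ij}=a_i-\frac{a_i-K_{ij}\delta_j}{1-E_{ij}},\qquad \Psi^2_{ij}=\frac{d_jK_{ij}^2}{1-E_{ij}},\qquad \Psi^3_{ijk}=\frac{T-K_{ik}}{1-E_{ijk}}+\frac{K_{ik}}{1-E_{ik}}.$$

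Lemma 2 now gives the claims about $\hat a$ and $\hat K$. It also gives the covariance bound for $\hat L$, because the array $(w_{ij}z_k)$ has norm $\|w\|_F\|z\|$.

*Bias of $\hat L$.* The target is
$$L_{ij}=K_{ij}\delta_j-z_id_jK_{ij}^2-\sum_{k\ne i,j}z_kd_jK_{ij}K_{jk}.$$
By Lemma 2 with $v=i$, the Taylor biases contribute $O(s\lambda^3)=O(\lambda)$ in Frobenius norm. The errors in $\Psi^1$ and $z_i\Psi^2$ are at most $C|E_{ij}|(|a_i|+|\delta_j|+|z_i|)$, which also has Frobenius norm $O(\lambda)$.

For triples,
$$\Psi^3_{ijk}-T=\frac{TE_{ijk}}{1-E_{ijk}}-\frac{K_{ik}(E_{ij}+E_{jk}-2U)}{(1-E_{ijk})(1-E_{ik})}.$$
Note that $K_{ik}U=\tau_jK_{ij}K_{jk}E_{ik}$ and $TU=d_j(\tau_kK_{jk}^2)K_{ik}E_{ij}$, where $\tau_kK_{jk}^2=O(\lambda)$ by (11). So $\Psi^3_{ijk}-T$ is the sum of
$$-K_{ik}E_{ij},\qquad -K_{ik}E_{jk},\qquad d_jK_{ij}K_{jk}E_{ij}, \tag{12}$$
each multiplied by $1+O(\lambda)$, and of a remainder bounded by $C|K_{ij}K_{jk}|(|E_{jk}|+|E_{ik}|)$. We multiply by $z_k$, sum over $k\ne i,j$, and bound the Frobenius norm over $i\in[p]$ and $j\in J$.

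- The terms (12) become
$$-E_{ij}\{(Kz)_i-K_{ij}z_j\},\qquad -(K\,\mathrm{diag}(z)E)_{ij},\qquad d_jK_{ij}E_{ij}\{(Kz)_j-K_{ij}z_i\}.$$
Each has norm $O(\lambda)$, since $\|K\|,\|z\|\lesssim1$ and the rows and columns of $E$ have norm $O(\lambda)$.
- For fixed $j$, each term in (12) has sum of squares $O(\lambda^2)$ over $(i,k)$. By Cauchy–Schwarz, the factors $O(\lambda)$ contribute $O(\sqrt s\lambda^2)=O(\lambda)$.
- The remainder sums to at most $C|K_{ij}|(y_i+y_j)$, where $y_v^2=\sum_kz_k^2E_{vk}^2$. Since $\|y\|\lesssim\lambda$, its norm is $O(\lambda)$. ∎

### 4.3 Proof of Theorem 2

*Reduction to a localized prior.* The experiment is dominated. Estimators with values in the ball of radius $3\sqrt M$, which contains $\beta$, form a convex weak\*-compact set. On this set each risk is convex and lower semicontinuous. By Sion's (1958) minimax theorem, a minimax estimator exists, and its maximal risk is the supremum of the Bayes risks of finitely supported priors.

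Fix such a prior. Use part of the sample for Step 1 and to estimate every $a_j$ to within $O(\lambda)$. Also estimate $u^\top Kv$ to within $O(\epsilon)$, for all $u,v$ in $1/4$-nets of the unit spheres on supports of size $s$. Lemma 3 and (F1), with $O(s\log p)$ groups, achieve this with high probability.

Condition on these data and on their success. We may then assume that Lemma 3 holds at every point of the prior's support. We may also assume that any two such points satisfy
$$\|a-a'\|_\infty\lesssim\lambda,\qquad \|(K-K')v\|_{2,s}\lesssim\epsilon\|v\|\quad\text{for all }s\text{-sparse }v. \tag{13}$$

Let $\mathbb E_t$ and $\mathrm{Cov}_t$ refer to the posterior after $t$ further blocks. Let $V_t$ be the Bayes risk at that time for the loss $\|\beta-b\|_D^2=\sum_jd_j(\beta_j-b_j)^2$.

*A covariance bound.* Let $Y(\vartheta)$ be either a column of $K$ or a matrix $L(J,z)$ as in Lemma 3, viewed as a vector. For any vector-valued $F(\vartheta)$,
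$$\frac1m\sum_{t<m}\mathbb E\|\mathrm{Cov}_t(F,Y)\|_F^2\lesssim\Big(\frac1m+\lambda^2\Big)\mathbb E\|F\|^2. \tag{14}$$
To see this, let $\hat Y$ be the statistic from block $t+1$. Replacing $Y$ by $\mathbb E[\hat Y\mid\vartheta]$ accounts for the term $\lambda^2$. Next,
$$\mathrm{Cov}_t(F,\mathbb E[\hat Y\mid\vartheta])=\mathbb E_t[(\mathbb E_{t+1}F-\mathbb E_tF)\hat Y^\top].$$
By Lemma 3 and $\|Y\|\lesssim1$, we have $\mathbb E_t\hat Y\hat Y^\top\preceq CI$. The squared Frobenius norm of this covariance is therefore at most $C\,\mathbb E_t\|\mathbb E_{t+1}F-\mathbb E_tF\|^2$. Summing the martingale increments proves (14).

*The main inequality.* We show that, for every $m\ge1$,
$$V_0\lesssim\epsilon^2+s/m+V_0-V_m. \tag{15}$$
The Bayes estimator at time zero is $b_j=\mathbb E[d_j\beta_j]/\mathbb Ed_j$. Put $F=D(\beta-b)$, so that $\mathbb EF=0$ and $\mathbb E\|F\|^2\asymp V_0$.

Let $\vartheta'$ be an independent draw from the prior, and put $\Theta'=\mathrm{diag}(d_j'/\mathbb Ed_j)$. Then $b=\mathbb E'[\Theta'\beta']$ and $\beta-b=\mathbb E'[\Theta'(\beta-\beta')]$. Since $\beta-\beta'$ is $2s$-sparse,
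$$\mathbb E\|F\|_1^2\lesssim sV_0. \tag{16}$$
By (1) and $\mathbb EF=0$,
$$V_0\lesssim\mathbb E(\beta-b)^\top\Sigma(\beta-b)=\mathbb E\langle F,a-\mathbb Ea\rangle-\mathbb E'\,\mathbb E\langle F,KD\Theta'\beta'\rangle. \tag{17}$$
The first term is $O(\epsilon\sqrt{V_0})$, by (13) and (16).

For the second term, fix $\vartheta'$ and set
$$J=\mathrm{supp}(\beta'),\qquad z=D'\beta',\qquad \zeta=D\Theta'(a-Kz)_J .$$
Because $\beta'=a'-K'z$, (13) gives $\|\zeta-D\Theta'\beta'\|\lesssim\epsilon$. It remains to bound $\mathbb E\langle F,K\zeta\rangle$. Note that $\|\zeta\|\lesssim1$, and that $\zeta_jK_j=\Theta'_{jj}L_j$ with $L=L(J,z)$.

For $t<m$, write $\bar F=\mathbb E_tF$, $\bar K=\mathbb E_tK$ and $c_j=\mathbb E_t[(F-\bar F)\zeta_j]$. Then
$$\mathbb E_t\langle F,K\zeta\rangle=\mathbb E_t\langle\bar F,K\zeta\rangle+\mathbb E_t\langle F-\bar F,(K-\bar K)\zeta\rangle+\sum_{j\in J}\langle c_j,\bar K_j\rangle. \tag{18}$$

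The first term in (18) has expectation $O(\sqrt{V_0-V_m})$, because $V_0-V_t=\mathbb E\sum_j\bar F_j^2/\mathbb E_td_j$.

The second has expectation $O(\epsilon\sqrt{V_0})$. This follows from (13), (16) and the inequality $|\langle x,y\rangle|\le(\|x\|+\|x\|_1/\sqrt s)\|y\|_{2,s}$.

The third is at most $\sqrt s\,(\sum_j\|c_j\bar K_j^\top\|_F^2)^{1/2}$ in absolute value. Here
$$c_j\bar K_j^\top=\mathrm{Cov}_t(F,\zeta_jK_j)-\mathrm{Cov}_t(\zeta_jF,K_j)+\bar F\,\mathrm{Cov}_t(\zeta_j,K_j).$$
Apply (14) to $(F,L)$, to each $(\zeta_jF,K_j)$ and to each $(\zeta_j,K_j)$. Use $\sum_j\zeta_j^2\lesssim1$, and use Cauchy–Schwarz for the factor $\bar F$. Averaged over $t<m$, the third term then has expectation $O(\sqrt{sV_0(1/m+\lambda^2)})$.

The expectation of the left side of (18) does not depend on $t$, and all these bounds are uniform in $\vartheta'$. So (17) gives
$$V_0\lesssim\sqrt{V_0}\,\big(\epsilon+\sqrt{s/m}+\sqrt{V_0-V_m}\big),$$
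which is (15).

*Iteration.* Apply (15) to the posterior at time $t$ and take expectations. For a constant $q\in(0,1)$,
$$V_{t+m}\le qV_t+\epsilon^2+s/m .$$
Use successive stages of $m_l=\lfloor cnq^{l/2}\rfloor$ blocks, for $l=l_0,\dots,1,0$, where $l_0$ is the largest $l$ with $m_l\ge1$. For small $c$ these stages fit in the sample. The final Bayes risk is at most
$$Cq^{l_0+1}+\sum_lq^l(\epsilon^2+s/m_l)\lesssim\epsilon^2 .\qquad∎$$

### 4.4 Proof of Theorem 3

Put $\lambda_1=\log^2p/\sqrt n$ and $\gamma=s^{3/4}\lambda_1\log^2p$. We may assume that $\gamma$ is below a small constant. Let $s_1=C_1s$, with $C_1$ chosen below.

Divide the blocks into $C\log^4p$ batches. In this section $\hat a$, $\hat K$ and $\hat L$ denote batch averages. By Lemma 3, a unit linear functional of $\hat L$, or of one row or column of $\hat K$, has root mean squared error $O(\lambda_1)$.

#### 4.4.1 Estimating one matrix–vector product

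**Lemma 4.** *Let the unknown vector $\zeta$ be supported on a known set $J$, with $|J|\le s_1$ and $\|\zeta\|\lesssim1$. Suppose that each batch estimates $L=K\,\mathrm{diag}(\zeta)$ with the accuracy just stated. Then $O(\log^3p)$ batches give, in polynomial time, a vector $\hat y$ with $\|\hat y-K\zeta\|_{2,s}\lesssim\gamma$ with high probability.*

*Proof.* Measure $K$ and $L$ in units of $\lambda_1$. For each row $i$ we keep a set $J_i$, initially $J$, of the terms in $\sum_jK_{ij}\zeta_j$ not yet treated. Its energy is $e_i=\sum_{j\in J_i}K_{ij}^2$.

We work through levels $e$, starting at order $\lambda_1^{-2}$ and halving until $e\le C_2\sqrt s$. At the start of level $e$, all $e_i\le2e$ and the active set of rows is $\mathcal I=[p]$.

A round begins by estimating each $e_i$, $i\in\mathcal I$, to within $e/4$. This is possible by (F1) and (F2) when $C_2$ is large. Retain the rows with estimate above $3e/4$. Removed rows have $e_i\le e$, and retained rows have $e_i\ge e/2$. Let $q$ be the new size of $\mathcal I$.

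If $qe\le C_3s^{3/2}$, discard the remaining terms of these rows and move to level $e/2$. This incurs squared error $O(s^{3/2})$.

Otherwise put $w=qe/(8s_1)$. For large $C_3$, $w$ is a large multiple of $\sqrt q$. By (F1) and (F2), estimate $w_j=\|K_{\mathcal Ij}\|^2$ by $\hat w_j$, with error $O(\sqrt{w_j}+\sqrt q)$. Let $J'=\{j\in J:\hat w_j\ge w\}$. Then $w_j\asymp\hat w_j$ on $J'$, and $w_j\le2w$ on $J\setminus J'$.

Using two independent batches, set
$$\hat\zeta_j=\langle\hat K_{\mathcal Ij},\hat L_{\mathcal Ij}\rangle/\hat w_j,\qquad j\in J'.$$
Its error is
$$\hat\zeta_j-\zeta_j=\zeta_j\,\frac{\langle\hat K_{\mathcal Ij},K_{\mathcal Ij}\rangle-\hat w_j}{\hat w_j}+\frac{\langle\hat K_{\mathcal Ij},\hat L_{\mathcal Ij}-L_{\mathcal Ij}\rangle}{\hat w_j}.$$
Take a unit vector $u\in\mathbb R^{J'}$. Use $\sum_j|u_j\zeta_j|\lesssim1$ for the first term, and condition on $\hat K$ for the second. This gives
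$$\mathbb E\langle u,\hat\zeta-\zeta_{J'}\rangle^2\lesssim\chi:=\frac1w+\frac q{w^2},\qquad\text{where}\qquad qe\chi\lesssim s+\frac{s^2}e\lesssim s^{3/2}. \tag{19}$$

Let $K'$ be the $\mathcal I\times J'$ matrix with entries $K_{ij}1\{j\in J_i\}$, so that $\|K'\|_F^2\le2qe$. We estimate $K'\zeta_{J'}$ in one of two ways.

- *Case $q\le s^{3/2}$.* By (F4), estimate $K'$ to spectral error $Cs^{3/4}$. Let $\tilde K$ have the least Frobenius norm within that distance of the estimate. Then $\|\tilde K\|_F^2\le2qe$ and $\|\tilde K-K'\|\lesssim s^{3/4}$. Take coordinatewise medians of $\tilde K\hat\zeta$ over $O(\log p)$ copies of $\hat\zeta$. By (19), the squared Euclidean error is $O(qe\chi+s^{3/2})=O(s^{3/2})$.
- *Case $q>s^{3/2}$.* Let $\tilde K$ be the batch estimate of $K'$ from a third batch. Now (19) gives $e\chi\lesssim1$. Each entry of $\tilde K\hat\zeta$ therefore has mean squared error $O(1+(e+s)\chi)=O(\sqrt s)$. Coordinatewise medians of independent copies have squared $\|\cdot\|_{2,s}$ error $O(s^{3/2})$.

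Add the result to $\hat y$, and remove $J'$ from $J_i$ for each $i\in\mathcal I$. The energy left on $\mathcal I$ is at most $2ws_1=qe/4$. So the next round retains at most $q/2$ rows.

There are thus $O(\log^2p)$ rounds in all. Each uses $O(\log p)$ batches and adds error $O(s^{3/4})$. At the end every $e_i\lesssim\sqrt s$, so the untreated terms add a further $O(s^{3/4})$. ∎

#### 4.4.2 The iteration

We use hard thresholding with an enlarged support, as in Jain et al. (2014). The iterate $b$ is an unknown vector with a known representation
$$b=\sum_l\Theta_l(a-Kz^l). \tag{20}$$
Here the $\Theta_l$ are diagonal matrices supported on a set $J$ of size at most $s_1$, and $\sum_l\|\Theta_l\|\le1$. Each $z^l$ is $s_1$-sparse with norm at most $6M^{3/2}$.

We start from $b=0$ and maintain $\|b-\beta\|_D\le\|\beta\|_D$. This implies $\|Db\|\le6M^{3/2}$.

By (20), the entries of $b$ can be estimated to within $O(\lambda_1)$. Moreover $K\,\mathrm{diag}(Db)=\sum_lL(J,z^l)\Theta_l$, so Lemma 4 applies with $\zeta=Db$ and returns $\hat y$. With $\nu=M^{-2}$, we thus obtain $\hat x$ such that
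$$\|\hat x-x\|_{2,s}\lesssim\gamma,\qquad x=(1-\nu)b+\nu(a-KDb).$$
By (1), $x-\beta=(I-\nu D^{-1}\Sigma)(b-\beta)$. Hence $\|x-\beta\|_D\le(1-M^{-4})\|b-\beta\|_D$.

Let $J^+$ index the $\min(s_1,p)$ largest entries of $|\hat x|$. Estimate $K_{J^+J}$ by $\check K$, using (F4). Let $z$ minimize $\|\check Kz-\hat y_{J^+}\|$ over vectors supported on $J$ with norm at most $6M^{3/2}$. Since $Db$ is feasible, $\|(K(z-Db))_{J^+}\|\lesssim\gamma$. The next iterate is
$$b^+=\big((1-\nu)b+\nu(a-Kz)\big)_{J^+}.$$
It has the form (20), and $\|b^+-x_{J^+}\|\lesssim\gamma$.

Let $J_0=\mathrm{supp}(\beta)$. Then
$$\|x_{J^+}-\beta\|_D\le\|x-\beta\|_D+\|x_{J_0\setminus J^+}\|_D .$$
By the choice of $J^+$,
$$\|\hat x_{J_0\setminus J^+}\|\le(C_1-1)^{-1/2}\|\hat x_{J^+\setminus J_0}\|\le(C_1-1)^{-1/2}\|x-\beta\|+C\gamma .$$
For $C_1$ large in terms of $M$, it follows that
$$\|b^+-\beta\|_D\le(1-M^{-4}/2)\|b-\beta\|_D+C\gamma .$$
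Since $\gamma$ is small and $\|\beta\|_D\gtrsim1$, the invariant is preserved.

After $O(\log p)$ iterations, $\|b-\beta\|\lesssim\gamma$. Let $\tilde\beta$ be the entrywise estimate of $b$, projected onto the ball of radius $3\sqrt M$. If the batches run out, which happens only on a failure event, return zero. The risk is $O(\gamma^2)$. ∎

### 4.5 Proof of Theorem 4

*The slope.* The estimates $\check a$ and $\check K$ come from (F1) and (F4). We have $\|\tilde\beta_J-\beta\|\le2\|\tilde\beta-\beta\|$. Comparing $z$ with the feasible point $(D\beta)_J$ and using (1),
$$\|(a-Kz)_J-\beta\|\lesssim\|\tilde\beta-\beta\|+\epsilon .$$
The slope $\hat b$ of $\hat f$ is the block average of $(\hat a-\hat Kz)_J$. By Lemma 3,
$$\mathbb E\|\hat b-\beta\|^2\lesssim\mathbb E\|\tilde\beta-\beta\|^2+\epsilon^2. \tag{21}$$

*The pilot centers.* For $k\in J$, let $g_k=\sum_{j\in J\setminus k}G_{jk}$. With $N=N^{\{j,k\}}$, the identity $\mathrm{adj}(N)N=(\det N)I$ gives
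$$G_{jk}=N_{jk}^2-N_{jj}N_{kk},\qquad G_{jk}\mu_k=N_{jk}(N\mu)_j-N_{jj}(N\mu)_k .$$
So $g_k$ and $g_k\mu_k$ are inner products of vectors of at most $2s$ connected functionals. These vectors have bounded norm, by (10).

By Lemma 2 and (F2), both inner products can be estimated with root mean squared error $O(\lambda)$. Define $\mu_k^\circ\in W$ by (F3). Then
$$\mathbb E\,g_k^2(\mu_k^\circ-\mu_k)^2\lesssim\lambda^2. \tag{22}$$

*The intercept.* By (10),
$$\Psi_{jk}(x)=\frac{-K_{jk}(x_j-\mu_j)+d_jK_{jk}^2(\mu_k^\circ-\mu_k)}{1-E_{jk}}.$$
At $x=\mu$, the first term in the numerator vanishes, and so does $\Psi_j(\mu)$. By Lemma 2, the conditional mean of $\hat f(\mu)$ is at most
$$C\sum_{k\in J}|z_k|\,g_k\,|\mu_k^\circ-\mu_k|+Cs^{3/2}\lambda^3$$
in absolute value. Its conditional variance is $O(s(1+\|z\|^2)/n)$. With (22) and $\|z\|_1\lesssim\sqrt s$, this gives
$$\mathbb E\hat f(\mu)^2\lesssim\epsilon^2. \tag{23}$$

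*The risk.* Write $\|b\|_\Sigma^2=b^\top\Sigma b$. An affine score with slope $b$ and value $f_0$ at $\mu$ has error
$$\frac12\Phi\Big(\frac{f_0-b^\top\delta/2}{\|b\|_\Sigma}\Big)+\frac12\Phi\Big(\frac{-f_0-b^\top\delta/2}{\|b\|_\Sigma}\Big). \tag{24}$$
This function is bounded and is minimized at $(\beta,0)$. Its Hessian is bounded on a neighborhood of constant radius around that point. Hence $\mathcal E(\hat C)\lesssim\|\hat b-\beta\|^2+\hat f(\mu)^2$, and (21) and (23) complete the proof. ∎

### 4.6 Proof of Theorem 5

*Construction.* Let $m=\lfloor s/2\rfloor$ and $J=[m]$. The features in $J$ are independent and follow Example 1, with variances $d_j$. The remaining features are fully observed. Under $\mathbb P_0$, all $d_j=1$ and the remaining features are independent standard normal variables.

Under $\mathbb P_1$, draw independent uniform signs $\sigma_j$ and set $d_j=1+\alpha\sigma_j$. Fix $m$ disjoint groups of $m$ coordinates outside $J$. Let $u$ have the value $m^{-1/2}$ at one uniformly chosen coordinate of each group, and zero elsewhere. Within each class, put
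$$U=m^{-1/2}\sum_{j\in J}\sigma_j(X_j-\mathbb EX_j),\qquad \bar d=\mathrm{Var}\,U=m^{-1}\sum_jd_j,$$
and let
$$X_{J^c}\mid X_J\sim N(\kappa uU,\ I-\kappa^2\bar d\,uu^\top).$$

Then $\Sigma_{J^cJ^c}=I$ and $\Sigma_{J^cJ}=\kappa uv^\top$, where $v_j=\sigma_jd_j/\sqrt m$. Solving $\Sigma\beta=\delta$ gives
$$\beta_{J^c}=-\frac{2\kappa(\alpha+\bar\sigma)}{1-\kappa^2\bar d}\,u,\qquad \bar\sigma=m^{-1}\sum_j\sigma_j .$$
Thus $\beta$ is $s$-sparse. For small $\alpha$ and $\kappa$, $\Sigma$ is close to $I$ and $\Delta$ is close to 2. So all these parameters lie in $\mathcal P(s)$.

*Part 2.* Under $\mathbb P_0$, $\beta_{J^c}=0$. Under $\mathbb P_1$, $\|\beta_{J^c}\|\ge\alpha\kappa$ with probability tending to one.

By (24), a linear rule with slope $b$ has error at least $\min\{1/2,\Phi(-b^\top\delta/(2\|b\|_\Sigma))\}$. Its excess risk is therefore at least
$$c\,\big\|\,b/\|b\|_\Sigma-\beta/\Delta\,\big\|^2 .$$
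If the maximal expected excess risk is $o(\kappa^2)$, then comparing $\|b_{J^c}\|/\|b\|$ with a small multiple of $\kappa$ is a consistent test.

*Part 1.* By Example 1, the recorded data $X_J^*$ on $J$ have the same law for every $\sigma$ as under $\mathbb P_0$. Let $h_k$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one observation, given $(u,\sigma)$, is
$$\sum_{k\ge0}\kappa^k\,h_k(u^\top X)\,\psi_k^\sigma(X_J^*),\qquad \psi_k^\sigma=\bar d^{\,k/2}\,\mathbb E\big[h_k(U/\sqrt{\bar d})\mid X_J^*\big].$$
Here $\psi_0^\sigma=1$ and $\|\psi_k^\sigma\|_{L^2}^2\le2^k$.

We need a better bound for $k=1$. Let $q_d=\mathbb E[X_j-\mathbb EX_j\mid X_j^*]$ when $d_j=d$. It equals $x-yd/\sqrt m$ at a recorded value $x$. Its value at a missing entry is determined by $\mathbb Eq_d=0$. The probability of a missing entry is bounded below, so $\|q_{1+\alpha}-q_{1-\alpha}\|_{L^2}^2\lesssim1/m$.

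For an independent copy $(u',\sigma')$,
$$\langle\psi_1^\sigma,\psi_1^{\sigma'}\rangle=\frac1m\sum_j\sigma_j\sigma_j'\langle q_{d_j},q_{d_j'}\rangle .$$
This is an average of bounded independent terms with mean $\frac14\|q_{1+\alpha}-q_{1-\alpha}\|_{L^2}^2$. Let $\Gamma$ be the larger of its absolute values in the two classes. Hoeffding's inequality gives $\mathbb E\Gamma^k\le(Ck/m)^{k/2}$. Also, $m\langle u,u'\rangle$ is binomial with mean one, so $\mathbb E\langle u,u'\rangle^k\le(k/m)^k$.

Project the likelihood ratio of all $2n$ observations onto the functions that have degree at most $\ell$ in the features outside $J$ and are arbitrary in the data on $J$. This space contains the polynomials in the theorem. By orthogonality, the projection $\mathcal L_\ell$ satisfies
$$\|\mathcal L_\ell\|^2-1\le\sum_{k=1}^\ell\mathbb E\big(2\kappa^2\langle u,u'\rangle\big)^k\ \mathbb E\,[x^k]\,(1+\Gamma x+x^2+x^3+\cdots)^{2n},$$
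where $[x^k]$ extracts the coefficient of $x^k$.

At $x=(2n\Gamma+2\sqrt n)^{-1}$, the last power is at most $e^2$. Its $k$th coefficient is therefore at most $e^2(2n\Gamma+2\sqrt n)^k$. Hence
$$\|\mathcal L_\ell\|^2-1\le e^2\sum_{k\ge1}\Big\{C\kappa^2\ell^{3/2}\Big(\frac n{s^{3/2}}+\frac{\sqrt n}s\Big)\Big\}^k\to0,$$
since $\sqrt n/s\le1+n/s^{3/2}$. Finally, Cauchy–Schwarz gives $|\mathbb E_1f-\mathbb E_0f|^2\le(\|\mathcal L_\ell\|^2-1)\,\mathrm{Var}_0f$. ∎
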